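# Implicit Bias of Gradient Descent for Multivariate Regression with Two-Layer Networks of Nearly Optimal Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how wide a shallow ReLU network must be for gradient descent to return the spline predicted by the infinite-width theory. Jin and Montúfar showed that, for a fixed data set and after a linear adjustment of the labels, a trained network of width $n$ is within $O_p(n^{-1/2})$ of such a spline. We prove a version of their theorem in which the number $M$ of samples grows with the width. It holds in every input dimension $d$ and needs neither the adjustment nor a symmetric initialization. For quasi-uniform inputs and labels of mean square at most one, width $M^{1+5/(2d)}$ suffices, and the $L^2$ distance to the spline is at most $\sqrt{M/n}+M^{2+5/d}/n^2$, up to logarithms. A matching lower bound shows that both terms are present. For labels from a $C^{5/2}$ function, $d\ge3$ and zero initial output, width $M$ suffices up to logarithms, which is also optimal.

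## 1 Introduction

An overparametrized network can fit its training data in many ways, and the training algorithm decides which fit is returned. For shallow ReLU networks with the standard parametrization, Jin and Montúfar (2023, Theorems 1 and 6) identified this choice. As the width grows, the trained function approaches the interpolant that minimizes a weighted curvature energy. For suitable initializations this is a cubic spline in one dimension and a polyharmonic spline in several.

Their theorem fixes the data first. The width must be sufficiently large, and the constant in the rate $n^{-1/2}$ depends on the data in an unspecified way. The approximation theory of splines, however, concerns large samples. To apply it to networks one has to know how fast the width must grow with the sample size. In fixed dimension the tangent kernel becomes badly conditioned as points are added, so perturbation arguments based on its smallest eigenvalue ask for a high power of the sample size.

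We answer this question up to logarithmic factors. The required width is governed by the spacing of the inputs and by the optimal value of the variational problem. We bound the distance between network and spline in terms of these two quantities, and we show that gradient descent attains the bound.

Section 2 fixes the setting, and Section 3 states and discusses the results. Section 4 treats the variational problem, Section 5 the training dynamics, and Section 6 the lower bound. The proofs are collected in the appendices.

## 2 Notation and Problem Setup

Let $\Omega$ be the closed unit ball of $\mathbb R^d$. Write $\tilde x=(x,1)$ and $\sigma_w(x)=[\langle w,\tilde x\rangle]_+$. For $n\ge3$ we consider
$$f(x,\theta)=\sum_{i=1}^n a_i\sigma_{w_i}(x)+b,\qquad \theta=(\mathbf a,\mathbf w,b).$$
Throughout, $L=\log n$, $s=(d+3)/2$, and $H^s=H^s(\Omega)$ is the Sobolev space. We fix a large constant $C_0$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$, $C_0$ and the initialization law.

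**Initialization.** The vectors $w_i^0$ are independent copies of $w=(W,B)$. We also allow the antisymmetrical initialization (ASI) of Zhang et al. (2020), in which $n/2$ samples are each used twice with opposite output weights and $b^0=0$. It makes $f_0=f(\cdot,\theta_0)$ vanish. Of the output layer we require only
$$\max_i|a_i^0|\le C_0\sqrt{L/n}.\tag{1}$$
The *standard* output layer consists of i.i.d. centered sub-Gaussian variables scaled by $n^{-1/2}$, and satisfies (1) with probability at least $1-1/n$.

Let $(V,c)=(W,-B)/|W|$ have density $p$ on $\mathbb S^{d-1}\times\mathbb R$. As in Jin and Montúfar (2023), set $\zeta(V,c)=p(V,c)\,\mathbb E[\,|W|^2\mid V,c\,]$. We assume:

- **(A1)** $w$ is sub-Gaussian, and $p$, $\zeta$ and $1/\zeta$ are bounded on $\mathbb S^{d-1}\times[-1,1]$.
- **(A2)** The density of $B$ given $W$ is uniformly bounded, and $\sup_{|e|=1}\mathbb P(|\langle W,e\rangle|\le t)\lesssim t$.

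These conditions hold for independent centered Gaussian or uniform entries. They also hold for the *spherical initialization*, in which $W\sim\mathrm{Unif}(\mathbb S^{d-1})$ and $B\sim\mathrm{Unif}(-a_b,a_b)$ are independent and $a_b\ge1$.

**Training.** The data are distinct inputs $X=(x_1,\dots,x_M)$ in $\Omega$ and labels $y\in\mathbb R^M$. Put $\|y\|_M^2=M^{-1}\sum_jy_j^2$. All parameters follow full-batch gradient descent on $\frac12\|f(X,\theta)-y\|_M^2$, with any fixed step size $0<\eta\le(4n\,\mathbb E|w|^2)^{-1}$. The derivative of the ReLU at zero is taken to be zero.

**Inputs.** For $0<\delta\le1/2$ let $\delta_j=\min\{\delta,\min_{k\ne j}|x_j-x_k|\}$ and $\omega_j=(\delta/\delta_j)^3$. We call the inputs *$\delta$-regular* if every slab $S$ of width $\delta$ and every ball $S'$ of radius $\delta$ satisfy
$$\sum_{x_j\in S}\omega_j\le C_0\delta^{1-d},\qquad \sum_{x_j\in S'}\omega_j\le C_0\Gamma,\qquad\text{where }\Gamma=\max\{1,\delta^{2-d}\}.\tag{2}$$
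Every $\delta$-separated set is $\delta$-regular, so every input set is regular for some $\delta$. Let $h$ be the larger of $\delta$ and the fill distance $\sup_{x\in\Omega}\min_j|x-x_j|$. The inputs are *quasi-uniform* if they are $\delta$-separated and $h\le C_0\delta$. In that case $M\asymp\delta^{-d}$.

## 3 Main Results

### 3.1 Implicit Bias at Finite Width

Let $\bar\zeta$ and $\tilde\zeta$ be the arithmetic and harmonic means of $\zeta(V,c)$ and $\zeta(-V,-c)$, and put $\Sigma=\int\tilde\zeta\,(V,-c)(V,-c)^T\,dV\,dc$. Let $\mathcal H$ consist of the functions
$$g(x)=\int\frac{\zeta}{\bar\zeta}\,\kappa\,[\langle V,x\rangle-c]_+\,dV\,dc+\langle q,\tilde x\rangle,\qquad \kappa(V,c)=\kappa(-V,-c),$$
for which, with $0/0=0$,
$$\|g\|_{\mathcal H}^2=\int\frac{\kappa^2}{\bar\zeta}\,dV\,dc+4\,q^T\Sigma^{-1}q<\infty.\tag{3}$$
The pair $(\kappa,q)$ is determined by $g$. Indeed $\Delta g=\mathcal R^*\kappa$, where $\mathcal R$ is the Radon transform. Whenever the inversion formula applies, $\kappa$ is a constant multiple of $\mathcal R\{(-\Delta)^{(d+1)/2}g\}$. For symmetric initializations the first term of (3) is therefore the energy of Jin and Montúfar. The second term replaces their adjustment of the labels.

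**Theorem 1 (Implicit bias of gradient descent at finite width).** *Assume (A1) and (A2), and let the inputs be $\delta$-regular. Let $g^*$ be the solution and $\mathcal E$ the optimal value of*
$$\min_{g\in f_0+\mathcal H}\ \|g-f_0\|_{\mathcal H}^2\quad\text{subject to}\quad g(x_j)=y_j,\quad j=1,\dots,M.\tag{4}$$
*Define*
$$\varepsilon=\sqrt{\frac{\delta^{-d}}n}+\frac{\delta^{-s}}n+\frac{\delta^{-d-2}\,\mathcal E}{n^2}.\tag{5}$$
*There is a constant $C$ such that the following holds with probability at least $1-1/n$ over the hidden layer. For all labels and all output layers satisfying (1) and $CL^4\varepsilon\le1$, gradient descent converges to a parameter $\theta^*$ with zero training error, and*
$$\|f(\cdot,\theta^*)-g^*\|_{L^2(\Omega)}\le CL^4\varepsilon\,h^{s}\sqrt{\mathcal E},\qquad \sup_{\Omega}|f(\cdot,\theta^*)-g^*|\le CL^4\varepsilon\,h^{3/2}\sqrt{\mathcal E}.$$

We prove this in Appendix C.

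**Remark 2.** The middle term of (5) is at most the first when $n\ge\delta^{-3}$, which the hypothesis implies for $d\ge3$. For fixed data the proof gives the uniform rate $O_p(n^{-1/2})$ on $\Omega$ without logarithms.

### 3.2 Optimality and Explicit Rates

Under the spherical initialization, $g^*-f_0$ has on $\Omega$ the polyharmonic form $\sum_j\lambda_j|x-x_j|^3+\text{affine}$ (see the kernel formula in Bach, 2023). In this case the $L^2$ bound is attained on every quasi-uniform input set.

**Theorem 3 (Matching lower bound).** *Consider the spherical initialization and quasi-uniform inputs. There is a constant $C$ with the following property. Let $\mathcal E>0$, define $\varepsilon$ by (5), and suppose that $\max\{\varepsilon,\delta,\delta^{-3}/n\}\le L^{-C}$. Then there are deterministic labels $y$ whose minimal interpolant in $\mathcal H$ has squared norm $\mathcal E$, with $\|y\|_M\le C\delta^s\sqrt{\mathcal E}$, such that with probability at least $3/4$*
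$$\|f(\cdot,\theta^*)-g^*\|_{L^2(\Omega)}\ge L^{-C}\,\varepsilon\,\delta^s\sqrt{\mathcal E}.$$
*This holds for all output layers satisfying (1) for which the minimal interpolant of $f_0(X)$ has norm at most $L^{-C}\sqrt{\mathcal E}$, and in particular under ASI.*

Appendix D contains the proof. Estimating $\mathcal E$ gives the following rates, derived in Appendix E. Here $\tilde O$ hides powers of $\log n$.

**Corollary 4 (Rates in the sample size).** *Assume (A1) and (A2), with a standard or ASI output layer. Let $M\to\infty$ and $n\le M^{O(1)}$. Suppose that the inputs are quasi-uniform, or that $d\ge5$ and they are i.i.d. with a density bounded above and below on $\Omega$. Let $C$ be a sufficiently large constant.*

*(a) Suppose $|y_j|\le1$; for quasi-uniform inputs $\|y\|_M\le1$ is enough. If $n\ge L^CM^{1+5/(2d)}$, then with probability tending to one gradient descent interpolates and*
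$$\|f(\cdot,\theta^*)-g^*\|_{L^2(\Omega)}=\tilde O\Big(\sqrt{\frac Mn}+\frac{M^{2+5/d}}{n^2}\Big).$$

*(b) For quasi-uniform inputs and the spherical initialization, at every width covered by (a), some labels with $\|y\|_M\le1$ attain this bound up to powers of $L$, with probability at least $2/3$.*

*(c) Let $d\ge3$, use ASI, and let $y=g_0(X)$ for a fixed $g_0\in C^\mu(\Omega)$ with $5/2\le\mu<s$. If $n\ge L^CM$, then with probability tending to one gradient descent interpolates and*
$$\|f(\cdot,\theta^*)-g^*\|_{L^2(\Omega)}=\tilde O\big(M^{-\mu/d}\sqrt{M/n}\big).$$

### 3.3 Discussion of the Main Results

**Interpretation.** The quantities $h^s\sqrt{\mathcal E}$ and $h^{3/2}\sqrt{\mathcal E}$ are the classical error bounds for spline interpolation of a target of energy $\mathcal E$. The network differs from the spline by a fraction $\tilde O(\varepsilon)$ of these bounds. The first term of $\varepsilon$ comes from sampling the hidden units, and the last from their motion during training. In Corollary 4(a) the motion dominates for $M^{1+5/(2d)}\ll n\ll M^{1+10/(3d)}$. In this range the worst-case error decays as $n^{-2}$, which a fixed-data asymptotic cannot detect.

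Both width exponents are optimal. If $L^{O(1)}\max\{M,M^{3/d}\}\le n\le M^{1+5/(2d)}$, apply Theorem 3 under ASI with $\mathcal E$ chosen so that $\varepsilon=L^{-C}$. This gives labels with $\|y\|_M\le1$ and error at least $L^{-O(1)}\|y\|_M$. So the relative error is not polynomially small at these widths, whereas it is for every larger exponent. For Corollary 4(c), fitting an open set of label vectors requires $(d+2)n+1\ge M$ by a dimension count.

**Generalization results.** Let $d\ge3$, use ASI, and let $y=g_0(X)$ on quasi-uniform inputs, with $\|g_0\|_{H^s}\le1$. Then $\mathcal E\lesssim1$, and Theorem 1 together with (T2) in Appendix A gives $\|f(\cdot,\theta^*)-g_0\|_{L^2}\lesssim M^{-s/d}$ at width $\tilde O(M)$. The fully trained network thus has the convergence rate of the spline.

**Strategy of the proof.** We measure all perturbations in the norm of the variational problem. In this norm a single unit has size $\delta^{-d/2}$, because it is affine except on a hyperplane and few inputs lie near any hyperplane. The tangent kernel therefore changes by a small *relative* amount. The linear dynamics amplify such a change only by the logarithm of the condition number. For the lower bound we expand one linear functional of the trained network to third order in the labels, and bound the cubic term from below through a Lyapunov equation.

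**Related works.** Spline descriptions of univariate networks were also given by Williams et al. (2019) and Heiss et al. (2019). The Radon transform approach is due to Ongie et al. (2020). Liang and Montúfar (2024) removed the label adjustment for $d=1$ and symmetric initializations, for fixed data, and (3) reduces to their functional in that case. Bach (2023) computed the kernel of the spherical initialization and its univariate norm, and identified its function space with $H^s$; see also Liu et al. (2025). Liang et al. (2026) treat multivariate networks in a different regime, that of mean-field training with noise and weight decay.

Quantitative analyses of training usually go through the smallest eigenvalue $\lambda$ of a Gram matrix. Du et al. (2019) prove convergence at width of order $M^6/\lambda^4$, later reduced by Oymak and Soltanolkotabi (2020) among others. Lai et al. (2023) prove uniform closeness to the kernel predictor at sufficiently large width. For $\delta$-separated spherical data in any dimension, Karhadkar et al. (2024) control the output-layer Gram matrix at initialization at width $\tilde O(M\delta^{-4})$. These works use other scalings of the layers. We know of no earlier result that gives matching bounds for the distance to the multivariate spline.

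Several of our tools are borrowed. Leverage scores and relative spectral approximation for *fixed* random features come from Bach (2017) and Avron et al. (2017). Path length bounds that are logarithmic in the condition number, for quadratic objectives, appear in Gupta et al. (2021). The use of bump interpolants and sampling inequalities is standard in scattered data approximation (Narcowich et al., 2005; De Marchi and Schaback, 2010).

## 4 The Variational Problem in Function Space

Let $K(x,x')=\mathbb E[\sigma_w(x)\sigma_w(x')]$. We also write $K$ for the Gram matrix on $X$. The two statements of this section are proved in Appendix A.

**Proposition 5 (Explicit form of the kernel norm).** *The space $\mathcal H$ with the norm (3) is the reproducing kernel Hilbert space of $K$. That is, $\|g\|_{\mathcal H}^2=\min\{\mathbb E\alpha^2: g=\mathbb E[\alpha(w)\sigma_w]\}$.*

**Lemma 6 (Sobolev regularity).** *Restriction to $\Omega$ maps $\mathcal H$ boundedly onto $H^s$. If $\mathbb E\alpha^2\le1$, then $x\mapsto\mathbb E[\alpha(w)\mathbf 1\{\langle w,\tilde x\rangle>0\}]$ has $H^{s-1}$ norm $O(1)$.*

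In particular all labels can be interpolated, so $K$ is invertible. Let $\mathcal Iu=K(\cdot,X)K^{-1}u(X)$ be the minimal interpolant of a function $u$ on $\Omega$. Then
$$\|\mathcal Iu\|_{H^s}\lesssim\|\mathcal Iu\|_{\mathcal H}=|K^{-1/2}u(X)|\lesssim\|u\|_{H^s}.\tag{6}$$

## 5 Wide Networks in the Norm of the Variational Problem

Fix $x\in\Omega$; all estimates will be uniform in $x$. We observe a function through
$$\mathcal Pu=\Big(K^{-1/2}u(X),\ \ h^{-s}(u-\mathcal Iu),\ \ h^{-3/2}(u-\mathcal Iu)(x)\Big)\in\mathbb R^M\oplus L^2(\Omega)\oplus\mathbb R,$$
and identify $v\in\mathbb R^M$ with $(v,0,0)$. The first component drives training, and the other two measure the distance to a spline. Let $m$ be the measure with mass $\omega_j$ at each $x_j$, an additional unit mass at $x$, and density $\delta^{-d}$ on $\Omega$. It obeys the slab and ball bounds (2) up to constants.

**Lemma 7 (Stability).** *We have $y^TK^{-1}y\lesssim\delta^{-3}\sum_j\omega_jy_j^2$, and*
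$$\|\mathcal Pu\|\lesssim\|u\|_{H^s},\qquad \|\mathcal Pu\|\lesssim\delta^{-3/2}\|u\|_{L^2(m)}.$$

Let $z(w)=\mathcal P\sigma_w$, and let $z'(w)$ be the linear map $e\mapsto\mathcal P\langle e,\nabla_w\sigma_w\rangle$. Their first components are denoted by $\varphi(w)$ and $\varphi'(w)$. Since $\mathcal I$ fixes each $K(\cdot,x_j)$,
$$\mathbb E[z\otimes z]\,v=v\qquad\text{for }v\in\mathbb R^M.\tag{7}$$

**Lemma 8 (Size of one unit).** *For all $w$,*
$$\|z(w)\|\lesssim\delta^{-d/2}|w|,\qquad\|z'(w)\|\lesssim\delta^{-d/2-1}.$$
*Moreover $\|\mathbb E\,z\otimes z\|\lesssim1$ and $\|\mathbb E\,z'z'^*\|\lesssim\Gamma\delta^{-2}$.*

Let $J(\theta)$ be the map $\dot\theta\mapsto\mathcal P\langle\dot\theta,\nabla_\theta f(\cdot,\theta)\rangle$, with blocks $J_{\mathbf a},J_{\mathbf w},J_b$. Put $\Lambda=3+\log(\lambda_{\max}(K)/\lambda_{\min}(K))$ and $R=3\Lambda\sqrt{\mathcal E/n}$. Since $\lambda_{\max}(K)\lesssim M\lesssim\delta^{-d}$, Lemma 7 and (2) give $\Lambda\lesssim L$ when $\varepsilon\le1$.

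**Lemma 9 (Relative stability of the tangent kernel).** *With probability at least $1-1/n$ the following holds whenever (1) and $CL^4\varepsilon\le1$ do. For some $\varrho\lesssim\sqrt{L^3\varepsilon}$ and all $\theta,\theta'$ in the convex set $\mathcal D=\{|\theta-\theta_0|\le R,\ |\mathbf w-\mathbf w^0|\le\varrho R\}$,*
$$\|J_{\mathbf w}(\theta)\|\le\varrho\sqrt n,\qquad\big\|n^{-1}J(\theta')J(\theta)^*-\mathbb E\,z\otimes z\big\|\lesssim L^3\varepsilon.$$

These lemmas are proved in Appendix B. Now let $\gamma=n\eta/M$ and $T=I-\gamma K$. Since $\|K\|\le2M\,\mathbb E|w|^2$, we have $\frac12I\preceq T\prec I$. Define
$$r_t=K^{-1/2}\big(y-f(X,\theta_t)\big),\qquad v_t=\gamma Kr_t,\qquad\bar v_t=\gamma KT^tr_0.$$
Then $|r_0|^2=\mathcal E$, and gradient descent reads
$$\theta_{t+1}=\theta_t+n^{-1}J(\theta_t)^*v_t.\tag{8}$$

**Proposition 10 (Training trajectory).** *In the situation of Lemma 9 the iterates stay in $\mathcal D$, and*
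$$\mathcal Pf(\cdot,\theta_{t+1})-\mathcal Pf(\cdot,\theta_t)=v_t+E_t,\qquad\|E_t\|\lesssim L^3\varepsilon|v_t|.\tag{9}$$
*Furthermore $\sum_t|v_t|\le2\Lambda\sqrt{\mathcal E}$ and $\sum_t|v_t-\bar v_t|\lesssim L^5\varepsilon\sqrt{\mathcal E}$.*

Appendix C gives the proof.

## 6 The Effect of Training the Hidden Layer

We work under the hypotheses of Theorem 3. Write $x=(x_\parallel,x_\perp)\in\mathbb R\times\mathbb R^{d-1}$, and likewise for $W$. Put
$$N=L^{12},\qquad\tau=\delta/N,\qquad\xi=\delta^{-d/2-1}\sqrt{\mathcal E}/n,\qquad U=n\delta\xi\tau^{d+2}.$$
Thus $\xi^2$ is the last term of (5). Fix an even $\rho\in C_c^\infty(-1,1)$ with integral one. Fix a smooth $\chi\ge0$ on $\mathbb R^{d-1}$ that equals one for $|x_\perp|\le1/4$ and zero for $|x_\perp|\ge1/2$; for $d=1$ take $\chi=1$. For $|c_0|\le1/4$ we test against
$$\nu(x)=\rho^{(d+4)}\big((x_\parallel-c_0)/\tau\big)\,\chi(x_\perp).$$
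This function mainly detects units near $\pm w_\circ$, where $w_\circ=(1,0,\dots,0,-c_0)$. Set $\varphi_\circ=\varphi(w_\circ)$ and
$$F(w)=\int\sigma_w\nu\,dx,\qquad Z_n=\frac1n\sum_iF(w_i^0)\varphi(w_i^0)-\mathbb E[F\varphi],\qquad\tilde\psi=\mathbb E[\varphi'\,\nabla F].$$
Let $Q$ be the symmetric matrix with
$$\langle r,Qr\rangle=\sum_{t\ge0}\langle\varphi_\circ,(I-T^t)r\rangle\,\langle\tilde\psi,\gamma KT^tr\rangle.\tag{10}$$

**Proposition 11 (Third-order expansion).** *With probability at least $9/10$ we have $|Z_n|\sqrt{\mathcal E}\lesssim N^{d/2}\varepsilon U$ and, whenever (1) holds and $|r_0|\le2\sqrt{\mathcal E}$,*
$$\int\nu\,\big(f(\cdot,\theta^*)-g^*\big)=\langle Z_n,r_0\rangle+n^{-2}\langle\varphi_\circ,r_0\rangle\langle r_0,Qr_0\rangle+O(L^5\varepsilon U).$$

**Proposition 12 (The cubic term does not cancel).** *There are $c_0$ and a unit vector $e\in\mathbb R^M$ with*
$$|K^{1/2}e|\lesssim\delta^{3/2},\qquad|\langle\varphi_\circ,e\rangle|\gtrsim\delta^{-d/2},\qquad|\langle e,Qe\rangle|\gtrsim N^{-d-3/2}.$$

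Both are proved in Appendix D. The labels of Theorem 3 are $y=\sqrt{\mathcal E}K^{1/2}e$.

## 7 Conclusion

The spline description of gradient descent remains valid at width $M^{1+5/(2d)}$ for labels of bounded mean square, and at nearly linear width for moderately smooth labels under ASI when $d\ge3$. For quasi-uniform inputs and the spherical initialization, the worst-case $L^2$ error is determined up to logarithms.

We have not optimized the logarithms or the dependence on $d$, and we do not claim that the uniform bound is sharp. The labels of Theorem 3 are controlled in mean square, so uniformly bounded or random labels may allow a smaller width. It also remains open which function is learned below the threshold.

## Appendix

- Appendix A lists the external tools and treats the variational problem.
- Appendix B proves the estimates on the tangent kernel.
- Appendices C and D prove the upper and lower bounds.
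- Appendix E derives the explicit rates.

## A Tools and Proofs for Section 4

**(T1)** (Natterer, 1986, Theorem II.5.1; trivial for $d=1$.) For smooth $u$ supported in $\Omega$ and $k\in\mathbb R$, the norm of $\mathcal Ru$ in $L^2(\mathbb S^{d-1};H^{-k}(\mathbb R))$ is equivalent to $\|u\|_{H^{-k-(d-1)/2}(\mathbb R^d)}$. By duality, $(g_V)\mapsto\int g_V(\langle V,\cdot\rangle)\,dV$ maps $L^2(\mathbb S^{d-1};H^k(-1,1))$ boundedly onto $H^{k+(d-1)/2}(\Omega)$ for $k=1,2$.

**(T2)** (Narcowich et al., 2005.) On a fixed ball or cube, let $u\in H^s$ vanish on a set of fill distance at most $h$. Then $\|u\|_{L^2}\lesssim h^s\|u\|_{H^s}$ and $\|u\|_{L^\infty}\lesssim h^{3/2}\|u\|_{H^s}$. For $h$ bounded below this is the Sobolev embedding.

**(T3)** (Rescaled Sobolev embedding.) For $k>d/2$ and the cubes $S$ of a grid of side $\delta$,
$$\sum_S\sup_S u^2\lesssim\delta^{-d}\big(\|u\|_{L^2}^2+\delta^{2k}\|u\|_{H^k}^2\big).$$
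This holds on $\mathbb R^d$ and, by extension, on $\Omega$.

**(T4)** (Operator Bernstein inequality; Minsker, 2017.) Let $A_i$ be i.i.d. positive operators on a separable Hilbert space, with $\operatorname{tr}A_i\le\ell$ and $\|\mathbb EA_i\|\le\varsigma\le\ell$. For $t\ge1$, with probability $1-O(\ell e^{-t}/\varsigma)$,
$$\Big\|\frac1n\sum_iA_i-\mathbb EA_1\Big\|\lesssim\sqrt{\ell\varsigma t/n}+\ell t/n.$$

All our events for the hidden layer depend only on its empirical distribution. Under ASI we apply them to the $n/2$ independent samples.

**Proof of Proposition 5.** The first step is that of Jin and Montúfar (2023). For $g=\mathbb E[\alpha\sigma_w]$ put $\beta=p\,\mathbb E[\alpha|W|\mid V,c]$. Then $g=\int\beta\,[\langle V,\cdot\rangle-c]_+$, and $\int\beta^2/\zeta\le\mathbb E\alpha^2$ by Cauchy–Schwarz. Every $\beta$ of finite cost arises, with equality, from $\alpha=|W|\beta/\zeta$. Since $\int\zeta(1+c^2)=\mathbb E|w|^2$, we have $\int|\beta|(1+|c|)<\infty$.

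Let $\kappa$ be the even part of $\beta$, so that $\Delta g=\mathcal R^*\kappa$. This determines $\kappa$. Indeed, if $\mathcal R^*\kappa=0$, test against Schwartz functions whose Fourier transforms are compactly supported away from the origin. The Fourier slice theorem shows that the transform of $\kappa$ in $c$ vanishes almost everywhere.

Write $\beta=\zeta\kappa/\bar\zeta+\beta_1$. Then $\beta_1$ is odd, and parity gives
$$\int\beta^2/\zeta=\int\kappa^2/\bar\zeta+\int\beta_1^2/\tilde\zeta.$$
The function generated by $\beta_1$ is $\langle q,\tilde x\rangle$ with $q=\frac12\int\beta_1\,(V,-c)$. The matrix $\Sigma$ is finite and positive definite by (A1). For given $q$, the last integral is minimized by the odd function $\beta_1=2\tilde\zeta\,\langle\Sigma^{-1}q,(V,-c)\rangle$, with value $4q^T\Sigma^{-1}q$. ∎

**Proof of Lemma 6.** On $\Omega$, the units with $|c|>1$ contribute an affine function with coefficients $O(\|\alpha\|_{L^2})$. The others contribute ridge profiles $g_V$ with $g_V''=\beta(V,\cdot)$ and $g_V(-1)=g_V'(-1)=0$. Since $\zeta$ is bounded for $|c|\le1$, (T1) with $k=2$ gives boundedness.

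Conversely, (T1) and Taylor's formula write $u\in H^s$ as an affine function plus $\int_{|c|\le1}g_V''(c)[\langle V,\cdot\rangle-c]_+$. Both have $\mathcal H$ norm $O(\|u\|_{H^s})$, because $1/\zeta$ is bounded there. The last claim follows like boundedness, with $k=1$ and $p$ in place of $\zeta$. ∎

## B Proofs of Lemmas 7–9

**Proof of Lemma 7.** Interpolate $y$ by a sum $u_y$ of translates of a fixed smooth bump, the $j$th rescaled to radius $\delta_j/2$. The supports are disjoint, so $\|u_y\|_{H^k}^2\lesssim\sum_j\delta_j^{d-2k}y_j^2$ for integers $k\ge0$. Interpolation of weighted $\ell^2$ spaces extends this to $k=s$. With $|y|_\omega^2=\sum_j\omega_jy_j^2$ we obtain
$$\|u_y\|_{H^s}\lesssim\delta^{-3/2}|y|_\omega,\qquad\|u_y\|_{L^2}\lesssim\delta^{d/2}|y|_\omega,\qquad\|u_y\|_{L^\infty}\lesssim|y|_\omega.$$
The first claim follows from (6). The bound $\|\mathcal Pu\|\lesssim\|u\|_{H^s}$ follows from (6) and (T2).

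For $y=u(X)$ we have $\mathcal Iu=u_y-(u_y-\mathcal Iu_y)$. Since $h\ge\delta$, (T2) gives
$$h^{-s}\|\mathcal Iu\|_{L^2}+h^{-3/2}\|\mathcal Iu\|_{L^\infty}\lesssim\delta^{-3/2}|u(X)|_\omega.\tag{11}$$
Finally $h^{-s}\|u\|_{L^2}+h^{-3/2}|u(x)|\lesssim\delta^{-3/2}\|u\|_{L^2(m)}$ by the definition of $m$. ∎

**Proof of Lemma 8.** Convolve the profile of $\sigma_w=|W|[\langle V,\cdot\rangle-c]_+$ with an even mollifier of width $\delta$. The result has $H^k$ norm $O(|w|\delta^{3/2-k})$ for integers $k\ge2$, hence $H^s$ norm $O(|w|\delta^{-d/2})$. The remainder is $O(|w|\delta)$ and is supported on a slab of $m$-measure $O(\delta^{1-d})$. Applying the two bounds of Lemma 7 to the two pieces gives the estimate for $z$.

For $\nabla_w\sigma_w=\tilde x\mathbf 1\{\langle w,\tilde x\rangle>0\}$, the smooth piece has $H^s$ norm $O(\delta^{1/2-s})$, and the remainder is $O(1)$ on the slab. This gives the estimate for $z'$. Integrating along segments shows that $z$ is $O(\delta^{-d/2-1})$-Lipschitz.

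Let $\mathbb E|\alpha|^2\le1$. For scalar $\alpha$, Lemmas 6 and 7 give $\|\mathbb E[\alpha z]\|\lesssim1$, which is the third claim. For vector-valued $\alpha$ we have $\mathbb E[z'\alpha]=\mathcal Pu$ with $\|u\|_{H^{s-1}}\lesssim1$. Extend $u$ to $\mathbb R^d$ and split it at frequency $1/\delta$ as $u_1+u_2$. Then $\|u_1\|_{H^s}\lesssim\delta^{-1}$, $\|u_2\|_{L^2}\lesssim\delta^{s-1}$ and $\|u_2\|_{H^{s-1}}\lesssim1$. By (T3) and the ball bound,
$$\|u_2\|_{L^2(m)}^2\lesssim\Gamma\delta^{2s-2-d}=\Gamma\delta.$$
Hence $\|\mathcal Pu\|^2\lesssim\Gamma\delta^{-2}$. ∎

**Proof of Lemma 9.** We may assume $n\ge C^2L^8\delta^{-d}$ and $n\ge\delta^{-2}$, since otherwise the statement is empty. Let $\pi_i(x)=\mathbf 1\{|\langle w_i^0,\tilde x\rangle|\le2n^{-1/2}\}$.

*Step 1: the initial sample.* With probability at least $1-1/n$, for all $x,x'\in\Omega$,
$$\sum_i\pi_i(x)\pi_i(x')\lesssim\min\{\sqrt n,|x-x'|^{-1}\}+L,\tag{12}$$
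$$\Big\|\frac1n\sum_iz(w_i^0)\otimes z(w_i^0)-\mathbb E\,z\otimes z\Big\|\lesssim L\sqrt{\frac{\delta^{-d}}n},\qquad\Big\|\frac1n\sum_iz'(w_i^0)z'(w_i^0)^*\Big\|\lesssim\Gamma\delta^{-2}.\tag{13}$$
To see this, truncate at $|w|=O(\sqrt L)$, which changes probabilities and means by at most $n^{-10}$, and take an $n^{-10}$-net of $\Omega$. By (A2),
$$\mathbb P\big(|\langle w,\tilde x\rangle|\le t,\ |\langle w,\tilde x'\rangle|\le t\big)\lesssim t\min\{1,t/|x-x'|\}.$$
The scalar Bernstein inequality on the net, with $t=3n^{-1/2}$, gives (12) everywhere. Lemma 8 and (T4) give (13) on the net.

Only the last component of $\mathcal P$ depends on $x$, and functions in $H^s$ are Lipschitz. Moving $x$ to the nearest net point therefore changes $z(w_i^0)$ by $O(n^{-2})$, and $z'(w_i^0)$ by $O(n^{-2}+\delta^{-3/2}\pi_i(x))$. By (12), $n^{-1}\delta^{-3}\sum_i\pi_i(x)\lesssim\delta^{-2}$. So (13) holds everywhere.

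*Step 2: the hidden-layer block.* Let $|\theta-\theta_0|\le R$ and put $\xi^2=\delta^{-d-2}\mathcal E/n^2$. Then $\delta^{-d-2}R^2/n\lesssim L^2\xi^2$. Note also that $\Gamma\delta^{-2}/n\le\varepsilon$. The $i$th block of $J_{\mathbf w}(\theta)$ is
$$(a_i-a_i^0)\,z'(w_i)+a_i^0\,z'(w_i^0)+a_i^0\big(z'(w_i)-z'(w_i^0)\big).$$
We bound the squared norm of each resulting operator, divided by $n$. The first gives $O(L^2\xi^2)$ by Lemma 8. The second gives $O(L\Gamma\delta^{-2}/n)$ by (1) and (13).

In the third, at most $nR^2$ units have $|w_i-w_i^0|>n^{-1/2}$. These give $O(L^3\xi^2)$ by Lemma 8. For every other unit, $|\nabla_w\sigma_{w_i}-\nabla_w\sigma_{w_i^0}|\le\sqrt2\,\pi_i$ pointwise. The Schur test and (12) give
$$\Big\|\sum_i\pi_i\otimes\pi_i\Big\|_{L^2(m)\to L^2(m)}\le\sup_{x'}\int\sum_i\pi_i(x')\pi_i\,dm\lesssim\Gamma\sqrt n+L\delta^{-d}.$$
Here we used the ball bound within distance $\delta$ of $x'$. Beyond that distance we summed over dyadic shells, since by the slab bound a ball of radius $t\ge\delta$ has mass $O(t\delta^{-d})$. By Lemma 7 these units give at most a constant times
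$$\frac L{n^2}\,\delta^{-3}\big(\Gamma\sqrt n+L\delta^{-d}\big)\le L\frac{\Gamma\delta^{-2}}n+L^2\Big(\frac{\delta^{-s}}n\Big)^2.$$
Altogether $\|J_{\mathbf w}(\theta)\|^2\le\varrho^2n$ with $\varrho^2\lesssim L^3\varepsilon$.

*Step 3: the other blocks.* For $\theta\in\mathcal D$, the Lipschitz bound on $z$ gives
$$n^{-1/2}\|J_{\mathbf a}(\theta)-J_{\mathbf a}(\theta_0)\|\lesssim n^{-1/2}\delta^{-d/2-1}\varrho R\lesssim L\varrho\xi\lesssim L^3\varepsilon.$$
Also $\|J_b\|=\|\mathcal P1\|\lesssim1$, and $\|J_{\mathbf a}(\theta_0)\|\lesssim\sqrt n$ by (13). Expanding $J(\theta')J(\theta)^*$ in blocks and using (13) completes the proof. ∎

## C Proof of Theorem 1

**Proof of Proposition 10.** We first show that
$$\sum_{t\ge0}\|\gamma KT^t\|\le\Lambda.\tag{14}$$
The $t$th term is at most $\min\{\gamma\lambda_{\max},1/(t+1)\}$. Once $t+1\ge1/(\gamma\lambda_{\min})$, it equals $\gamma\lambda_{\min}(1-\gamma\lambda_{\min})^t$. Splitting the sum at $1/(\gamma\lambda_{\max})$ and $1/(\gamma\lambda_{\min})$ gives (14).

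Suppose $\theta_0,\dots,\theta_t\in\mathcal D$. The network is absolutely continuous along parameter segments. So for $k<t$, by (8),
$$\mathcal Pf(\cdot,\theta_{k+1})-\mathcal Pf(\cdot,\theta_k)=\int_0^1\frac1nJ\big(\theta_k+\lambda(\theta_{k+1}-\theta_k)\big)J(\theta_k)^*v_k\,d\lambda.$$
Lemma 9 and (7) give (9) for these $k$. Its first component says $r_{k+1}=Tr_k-E_k^{(1)}$. Consequently
$$v_k-\bar v_k=-\sum_{l<k}\gamma KT^{k-1-l}E_l^{(1)}\qquad(k\le t).$$
By (14), $\sum_{k\le t}|v_k-\bar v_k|\lesssim\Lambda L^3\varepsilon\sum_{k\le t}|v_k|$ and $\sum_k|\bar v_k|\le\Lambda\sqrt{\mathcal E}$. For large $C$ we may absorb the error, which gives $\sum_{k\le t}|v_k|\le2\Lambda\sqrt{\mathcal E}$.

Lemma 9 and (7) also give $|J(\theta_k)^*v_k|\le\sqrt{2n}\,|v_k|$. Summing (8), we get $|\theta_{t+1}-\theta_0|\le R$ and $|\mathbf w^{t+1}-\mathbf w^0|\le\varrho R$. This closes the induction, and the stated bounds follow. ∎

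**Proof of Theorem 1.** The trajectory has finite length, so it converges to some $\theta^*$. Since $v_t\to0$, the limit interpolates the data. Put $u=f(\cdot,\theta^*)-f_0$. Then $\mathcal Iu=g^*-f_0$, and hence
$$f(\cdot,\theta^*)-g^*=u-\mathcal Iu.$$
Sum (9) over $t$. The last two components of each $v_t$ vanish, so those of $\mathcal Pu$ have norm at most $\sum_t\|E_t\|\lesssim L^4\varepsilon\sqrt{\mathcal E}$. As $x$ was arbitrary, both bounds follow. ∎

For fixed data and $\mathcal E=O_p(1)$, the number $\Lambda$ is constant, and all errors in Lemma 9 are $O_p(L^3/n)$ except the first one in (13). The uniform bound uses only the first and third components of that error. These form a centered empirical average of a finite-dimensional family that is Lipschitz in $x$, with a square-integrable constant. Its supremum is $O_p(n^{-1/2})$ by Donsker's theorem, which justifies Remark 2.

## D Proof of Theorem 3

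By taking $C$ large we may assume that $L$ is large, and that $\varepsilon$, $\delta$ and $\delta^{-3}/n$ are below any fixed negative power of $L$.

### D.1 The test function

Let $D(w)=1+(|W_\perp|+|B+c_0W_\parallel|)/\tau$. Since $\mathbb P(D\le t)\lesssim(t\tau)^d$,
$$\mathbb E\,D^{-d-1}\lesssim\tau^d.\tag{15}$$
If $|W|=1$, then $w$ is within $O(\tau D(w))$ of $w_\circ$ or $-w_\circ$. Suppose in addition that $x\in\Omega$, and that either $|\langle w,\tilde x\rangle|\le\tau$ or $\langle w,\tilde x\rangle$ differs in sign from $W_\parallel(x_\parallel-c_0)$. Then $|W_\parallel(x_\parallel-c_0)|\le\tau D(w)$. As $1-|W_\parallel|\le|W_\perp|$, this yields
$$|x_\parallel-c_0|\le3\tau D(w).\tag{16}$$

We claim that for $1/2\le|W|\le2$ and $j=0,1,2$,
$$|\nabla^jF(w)|\lesssim\tau^{2-j}D(w)^{-d-3}.\tag{17}$$
Since $\nu$ annihilates affine functions, $F(w)=0$ unless $D(w)\lesssim1+|W_\perp|/\tau$. If $|W_\perp|\le\tau$, integration in $x_\parallel$ gives
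$$F(w)=\tau^2|W_\parallel|\int\rho^{(d+2)}\Big(-\frac{\langle W_\perp,x_\perp\rangle+B+c_0W_\parallel}{\tau W_\parallel}\Big)\chi(x_\perp)\,dx_\perp,\tag{18}$$
and (17) follows by differentiation.

Otherwise use $\Phi(W_\perp,t)=\int[\langle W_\perp,x_\perp\rangle+t]_+\chi\,dx_\perp$, which is smooth away from the origin and homogeneous of degree one. Integrating by parts $d+4$ times,
$$F(w)=(-\tau W_\parallel)^{d+4}\int\partial_t^{d+4}\Phi(W_\perp,W_\parallel x_\parallel+B)\,\rho\big((x_\parallel-c_0)/\tau\big)\,dx_\parallel.$$
Thus $|\nabla^jF|\lesssim\tau^{d+5}|W_\perp|^{-d-3-j}$, which is (17).

### D.2 Proof of Proposition 11

We work on the event of Lemma 9. We also bound finitely many nonnegative functions of the initial hidden layer by constant multiples of their means, with constants large enough that the total failure probability is at most $1/10$. In particular, with $D_i=D(w_i^0)$,
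$$\sum_iD_i^{-d-1}\lesssim n\tau^d,\qquad|Z_n|^2\lesssim\tau^{d+4}\delta^{-d}/n.\tag{19}$$
The second bound is the claim about $Z_n$.

*Step 1: individual units.* We have $\delta^{-2}/n\le\varepsilon\sqrt{\delta^{-3}/n}$, so (1) gives $|a_i^0|\le\delta\sqrt\varepsilon/N$. By (8),
$$a_i^t-a_i^0=\frac1n\sum_{k<t}\langle\varphi(w_i^k),v_k\rangle,\qquad w_i^t-w_i^0=\frac1n\sum_{k<t}a_i^k\,\varphi'(w_i^k)^*v_k.$$
As long as $|w_i^k-w_i^0|\le1$ for $k<t$, Lemma 8 and Proposition 10 give
$$|a_i^t|\lesssim L\delta\sqrt\varepsilon,\qquad|w_i^t-w_i^0|\lesssim L^2\delta\varepsilon.\tag{20}$$
The last bound is below $\tau$, so (20) holds for all $t$ by induction. Replacing $w_i^k$ by $w_i^0$ and $v_k$ by $\bar v_k$ now gives
$$a_i^t-a_i^0=n^{-1}\langle\varphi(w_i^0),(I-T^t)r_0\rangle+O(L^5\varepsilon\delta\xi).\tag{21}$$
Put $A_t=n^{-1}\langle\varphi_\circ,(I-T^t)r_0\rangle$, so that $|A_t|\lesssim\delta\xi$. Since $\sigma_{w_\circ}-\sigma_{-w_\circ}$ is affine, $|\varphi_\circ-\varphi(-w_\circ)|\lesssim1$. Hence $|\varphi(w_i^0)-\varphi_\circ|\lesssim\delta^{-d/2}D_i/N$, and
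$$|a_i^t-A_t|\lesssim\delta\sqrt\varepsilon\,D_i/N\qquad(0\le t\le\infty).\tag{22}$$

*Step 2: decomposition.* We have $g^*-f_0=\mathbb E[\langle\varphi(w),r_0\rangle\sigma_w]$. The integral in the proposition therefore equals
$$\langle Z_n,r_0\rangle+\sum_i\Big(a_i^\infty-a_i^0-\frac{\langle\varphi(w_i^0),r_0\rangle}n\Big)F(w_i^0)+\sum_ia_i^\infty\big(F(w_i^\infty)-F(w_i^0)\big).$$
The middle sum is $O(L^5\varepsilon U)$ by (17), (19) and (21). In the last sum we linearize $F$. The displacements also satisfy $|w_i^\infty-w_i^0|\lesssim L^2\delta\xi\sqrt\varepsilon$, so the Taylor remainder is $O(L^5N^2\varepsilon^2U)=O(\varepsilon U)$. What remains is
$$\sum_t\Big\langle\frac1n\sum_ia_i^\infty a_i^t\,\varphi'(w_i^t)\nabla F(w_i^0),\ v_t\Big\rangle.\tag{23}$$

*Step 3: the main term.* Put $Y=\delta^{-d/2-1}\tau^{d+1}$, so that $\delta^2Y\sqrt{\mathcal E}=NU$. By (15), (17) and (19),
$$|\tilde\psi|\lesssim Y,\qquad\frac1n\sum_iD_i\,|\varphi'(w_i^t)\nabla F(w_i^0)|\lesssim Y.$$
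By (20) and (22), $|a_i^\infty a_i^t-A_\infty A_t|\lesssim L\delta^2\varepsilon D_i/N$. Replacing $a_i^\infty a_i^t$ by $A_\infty A_t$ in (23) thus costs $O(L^2\varepsilon U)$.

Next we show that, uniformly in $t$,
$$\Big|\frac1n\sum_i\varphi'(w_i^t)\nabla F(w_i^0)-\tilde\psi\Big|\lesssim Y\big(N^{d/2}\varepsilon+L\sqrt{N\varepsilon}\big)\le Y/N.\tag{24}$$
For $t=0$ the left side has mean square $O(Y^2/(n\tau^d))$, which accounts for the first term. Let $k(w)$ count the inputs with $|\langle w,\tilde x_j\rangle|\le C_1L^2\delta\varepsilon$, where $C_1$ is twice the constant in (20). Only these inputs can change activation, so Lemma 7 gives
$$\|\varphi'(w_i^t)-\varphi'(w_i^0)\|\lesssim\delta^{-3/2}k(w_i^0)^{1/2}.$$
By (16), integrating first over $B$,
$$\mathbb E[D^{-d-3}k]\lesssim L^2\delta\varepsilon\ \mathbb E\Big(1+\frac{|W_\perp|}\tau\Big)^{-d-1}\sum_j\Big(1+\frac{|x_{j\parallel}-c_0|}\tau\Big)^{-2}\lesssim L^2\varepsilon N\tau^d\delta^{1-d}.$$
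Cauchy–Schwarz and (15) give $\mathbb E[\,|\nabla F|\,\delta^{-3/2}k^{1/2}]\lesssim YL\sqrt{N\varepsilon}$. This proves (24).

Using (24) in (23) costs $O(L\varepsilon U)$. Replacing $v_t$ by $\bar v_t$ then costs $O(L^5N\varepsilon^2U)$. We are left with $A_\infty\sum_tA_t\langle\tilde\psi,\bar v_t\rangle$, which is the asserted cubic term. ∎

### D.3 Proof of Proposition 12

*Step 1: the vector $\tilde\psi$.* We have $\tilde\psi=K^{-1/2}\psi(X)$, where
$$\psi(x)=\mathbb E\big[\langle\nabla F(w),\tilde x\rangle\mathbf 1\{\langle w,\tilde x\rangle>0\}\big].$$
Given $W$, the probability that a unit is active at a point of $\Omega$ is affine in that point. Since $\nu$ annihilates quadratics, $\mathbb E[\nabla F\mid W]=0$. We may therefore subtract $\mathbf 1\{W_\parallel(x_\parallel-c_0)>0\}$ from the indicator. Then (15)–(17) give
$$|\psi(x)|\lesssim\tau^{d+1}\big(\tau/|x_\parallel-c_0|\big)^2.\tag{25}$$

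A unit is active at both $x$ and $x'$ with probability $\frac12-c_1|x-x'|$, where $c_1=\mathbb E|W_\parallel|/(4a_b)$. Hence
$$\psi(x)=-c_1\int(1+\langle x,x'\rangle)\,|x-x'|\,\nu(x')\,dx'.$$
Let $x_\parallel=c_0+\tau t$ with $|t|\le1$, and let $|x_\perp|\le1/8$. Substituting $x'=x+\tau u$ gives
$$\psi(x)=-c_1\tau^{d+1}\big((1+|x|^2)G(t)+O(\tau)\big),\qquad G(t)=\int\!\Big(\int|u|\,\rho^{(d+4)}(t+u_\parallel)\,du_\parallel\Big)du_\perp.$$
Indeed, integration by parts shows that the inner integral is $O((1+|u_\perp|)^{-d-3})$. With the extra factor $\langle x,u\rangle$ it is $O((1+|u_\perp|)^{-d-2})$.

The function $G$ is continuous and $\int G\rho^{(d+4)}<0$. To see the latter, write $|u|$ as a positive multiple of $\int_0^\infty(1-e^{-\lambda|u|^2})\lambda^{-3/2}d\lambda$, and use that Gaussian kernels are strictly positive definite. So $|G|\gtrsim1$ on a fixed subinterval of $[-1,1]$.

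There are $\gtrsim\delta^{-d}$ inputs with $|x_j|\le1/8$. Averaging over $c_0\in[-1/4,1/4]$, we find $c_0$ for which $\gtrsim\tau\delta^{-d}$ of them have $t$ in this subinterval. Thus
$$|\psi(X)|\gtrsim\tau^{d+1}\delta^{(1-d)/2}N^{-1/2}.\tag{26}$$

Let $X'$ consist of the inputs with $|x_{j\parallel}-c_0|>\delta$. By (25) and (26), $|\psi(X')|\lesssim N^{-3/2}|\psi(X)|$. The set $X'$ still has fill distance $O(\delta)$. So (T3), followed by (T2) and (11) for $X'$, gives for every $u\in H^s$
$$|u(X)|\lesssim\delta^{-d/2}\|u\|_{L^2}+\delta^{3/2}\|u\|_{H^s}\lesssim|u(X')|+\delta^{3/2}\|u\|_{H^s}.$$
Taking $u=\mathcal I\psi$ yields $|\tilde\psi|\gtrsim\delta^{-3/2}|\psi(X)|$. Jensen's inequality in an eigenbasis of $K$ then gives
$$|K^{-1}\tilde\psi|\gtrsim\delta^{-9/2}|\psi(X)|.\tag{27}$$

*Step 2: the vector $\varphi_\circ$.* Take two cubes in $\Omega$ of side $1/(4\sqrt d)$, with the same cross-section, that overlap exactly where $|x_\parallel-c_0|\le\delta$. Let $u=\mathcal I\sigma_{w_\circ}$. Then $u$ vanishes on a set of fill distance $O(\delta)$ in the left cube, and so does $u-(x_\parallel-c_0)$ in the right cube. On the overlap, $x_\parallel-c_0$ has $L^2$ norm $\asymp\delta^{3/2}$. So (T2) gives $\delta^{3/2}\lesssim\delta^s(\|u\|_{H^s}+1)$, and by (6),
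$$|\varphi_\circ|\gtrsim\delta^{-d/2}.\tag{28}$$

*Step 3: restriction to small eigenvalues.* Let $\Pi$ be the spectral projection of $K$ onto $[0,\lambda^4\delta^3]$, where $\lambda$ is a large constant. Then $|(I-\Pi)K^{-1}\tilde\psi|\le\lambda^{-6}\delta^{-9/2}|\psi(X)|$.

Mollify $\sigma_{w_\circ}$ at scale $\lambda\delta$, as in Lemma 8. The smooth piece has $H^s$ norm $O((\lambda\delta)^{-d/2})$. The values of the remainder on $X$ have Euclidean norm $O(\lambda^{3/2}\delta^{(3-d)/2})$. Hence $|(I-\Pi)\varphi_\circ|\lesssim\lambda^{-1/2}\delta^{-d/2}$. For large $\lambda$, the bounds (27) and (28) therefore persist after applying $\Pi$.

*Step 4: the Lyapunov equation.* Shifting the index in (10) gives
$$\langle r,Qr\rangle-\langle Tr,QTr\rangle=\gamma\,\langle K\varphi_\circ,r\rangle\,\langle T\tilde\psi,r\rangle.$$
Also $Q-TQT=\gamma(KQ+TQK)$. Multiplying by $K^{-1}$ on both sides, we obtain
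$$QK^{-1}+TK^{-1}Q=\tfrac12\big(\varphi_\circ\hat\psi^T+\hat\psi\varphi_\circ^T\big),\qquad\hat\psi=TK^{-1}\tilde\psi.$$
Compress this identity by $\Pi$, which commutes with $K$ and $T$. The right side then has norm at least $\frac12|\Pi\varphi_\circ||\Pi\hat\psi|$. The left side has norm $O(\delta^{-3}\|\Pi Q\Pi\|)$ by Lemma 7. Since $T\succeq\frac12I$, Step 3 and (26) give
$$\|\Pi Q\Pi\|\gtrsim\delta^{-d-1}\tau^{d+1}N^{-1/2}=N^{-d-3/2}.$$
Let $e_1$ be a unit eigenvector of $\Pi Q\Pi$ whose eigenvalue has maximal modulus, with $\langle e_1,\varphi_\circ\rangle\ge0$. The normalization of $e_1+\Pi\varphi_\circ/(8|\Pi\varphi_\circ|)$ has all three required properties. ∎

### D.4 Completion of the proof

Take $y=\sqrt{\mathcal E}K^{1/2}e$. Then $y^TK^{-1}y=\mathcal E$, $\|y\|_M\lesssim\delta^s\sqrt{\mathcal E}$, and $|r_0-\sqrt{\mathcal E}e|\le L^{-C}\sqrt{\mathcal E}$. By (10) and (14), $\|Q\|\lesssim LN^{-d-1}$. We may therefore replace $r_0$ by $\sqrt{\mathcal E}e$ in Proposition 11 at a cost of $O(\varepsilon U)$:
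$$\int\nu\,\big(f(\cdot,\theta^*)-g^*\big)=\sqrt{\mathcal E}\langle Z_n,e\rangle+t_*+O(L^5\varepsilon U).$$
Here $t_*$ is deterministic, and $|t_*|\gtrsim N^{1/2}\xi^2U$ by Proposition 12.

The first term is a centered average of independent copies of $\sqrt{\mathcal E}F(w)\langle\varphi(w),e\rangle$. This variable is $O(U\tau^{-d})$ and has mean $O(U)$. By (18), $|F|\gtrsim\tau^2$ on a set of probability $\gtrsim\tau^d$ within distance $O(\tau)$ of $w_\circ$. On that set $|\langle\varphi(w),e\rangle|\gtrsim\delta^{-d/2}$, by Proposition 12 and the Lipschitz bound. The variance is thus $\gtrsim U^2\tau^{-d}$.

Consequently the first term has standard deviation $\varsigma\gtrsim N^{d/2}U\sqrt{\delta^{-d}/n}$. By the Berry–Esseen theorem, its distribution function is within $O((n\tau^d)^{-1/2})$ of a Gaussian one, and this error is small. So with probability at least $9/10$,
$$\big|\sqrt{\mathcal E}\langle Z_n,e\rangle+t_*\big|\gtrsim\varsigma+|t_*|\gtrsim N^{1/2}\varepsilon U=L^6\varepsilon U.$$
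In the last inequality we used $n\ge\delta^{-3}$ to drop the middle term of (5). This lower bound dominates the remainder. Since $\|\nu\|_{L^2}\lesssim\tau^{1/2}$, with probability at least $3/4$
$$\|f(\cdot,\theta^*)-g^*\|_{L^2}\gtrsim\varepsilon U\tau^{-1/2}=N^{-d-3/2}\,\varepsilon\,\delta^s\sqrt{\mathcal E}.\qquad∎$$

## E Proof of Corollary 4

*Random inputs.* Let $d\ge5$, $\ell=\log M$ and $\delta=M^{-1/d}/\ell$. Constants may now depend on the input density. With probability tending to one, the fill distance is $O((\ell/M)^{1/d})$ and all pairwise distances exceed $M^{-2/d}/\ell$. Then $\omega_j\le M^{3/d}$ and $\omega_j\le1+\omega_j^-+\omega_j^+$, where
$$\omega_j^-=\min\Big\{M^{3/d},\ \sum_{k<j}\frac{\delta^3\,\mathbf 1\{|x_j-x_k|<\delta\}}{|x_j-x_k|^3}\Big\}$$
and $\omega_j^+$ is defined with $k>j$.

Fix a set $S$ with $\delta$-neighborhood $S^+$, and let $Y_j=\omega_j^-\mathbf 1\{x_j\in S\}$. Since $d>3$, the conditional means of the $Y_j$ given the earlier inputs sum to $O(M\delta^d\,\#(X\cap S^+))$. The process
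$$\exp\Big(M^{-3/d}\sum_j\big(Y_j-2\,\mathbb E[Y_j\mid x_1,\dots,x_{j-1}]\big)\Big)$$
is a supermartingale. Apply Markov's inequality to it, treat $\omega_j^+$ in the reverse order, and use the Chernoff bound for $\#(X\cap S^+)$. Outside an event of probability smaller than any prescribed power of $1/M$,
$$\sum_{x_j\in S}\omega_j\lesssim M\operatorname{vol}(S^+\cap\Omega)+M^{3/d}\ell.$$
We have $M^{3/d}\ell\le\delta^{-3}\le\Gamma$. A union bound over polynomially many enlarged slabs and balls gives (2). For both kinds of inputs, then, $\delta$ and $h$ equal $M^{-1/d}$ up to logarithms.

*Parts (a) and (b).* Lemma 7 and (2) give $y^TK^{-1}y\lesssim\delta^{-2s}$. For the standard output layer,
$$\mathbb E|K^{-1/2}f_0(X)|^2\lesssim1+\mathbb E|\varphi|^2=1+M.$$
Since $M\lesssim\delta^3\delta^{-2s}$, we get $\mathcal E\lesssim\delta^{-2s}$ with probability tending to one. Theorem 1 now gives (a). For (b), apply Theorem 3 with $\mathcal E$ a small constant times $\delta^{-2s}$. Its condition on $f_0$ holds with probability tending to one, by the same estimate.

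*Part (c).* Extend $g_0$ with compact support and truncate its Littlewood–Paley series at frequency $1/\delta$. The truncation has $H^s$ norm $O(\delta^{\mu-s})$, and the remainder is uniformly $O(\delta^\mu)$, with constants depending on $g_0$. Lemma 7 gives $\sqrt{\mathcal E}\lesssim\delta^{\mu-s}$. The last term of (5) is then $O(\delta^{2\mu-2d-5}/n^2)=O(\delta^{-2d}/n^2)$. So $\varepsilon=\tilde O(\sqrt{M/n})$, and Theorem 1 applies. ∎

## References

- H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker and A. Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. *ICML*, 2017.
- F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18, 2017.
- F. Bach. On the relationship between multivariate splines and infinitely-wide neural networks. arXiv:2302.03459, 2023.
- S. De Marchi and R. Schaback. Stability of kernel-based interpolation. *Adv. Comput. Math.* 32, 2010.
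- S. Du, X. Zhai, B. Póczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.
- C. Gupta, S. Balakrishnan and A. Ramdas. Path length bounds for gradient descent and flow. *JMLR* 22, 2021.
- J. Heiss, J. Teichmann and H. Wutte. How implicit regularization of ReLU neural networks characterizes the learned function, Part I. arXiv:1911.02903, 2019.
- H. Jin and G. Montúfar. Implicit bias of gradient descent for mean squared error regression with two-layer wide neural networks. *JMLR* 24, 2023. arXiv:2006.07356.
- K. Karhadkar, M. Murray and G. Montúfar. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. arXiv:2405.14630, 2024.
- J. Lai, M. Xu, R. Chen and Q. Lin. Generalization ability of wide neural networks on $\mathbb R$. arXiv:2302.05933, 2023.
- S. Liang, T. Jacobs and G. Montúfar. Implicit bias of SGD in multivariate ReLU networks: effective width collapse. arXiv:2607.03613, 2026.
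- S. Liang and G. Montúfar. Implicit bias of mirror flow for shallow neural networks in univariate regression. arXiv:2410.03988, 2024.
- X. Liu, T. Mao and J. Xu. Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. arXiv:2505.00351, 2025.
- S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127, 2017.
- F. Narcowich, J. Ward and H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* 74:743–763, 2005.
- F. Natterer. *The Mathematics of Computerized Tomography*. Wiley, 1986.
- G. Ongie, R. Willett, D. Soudry and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.
- S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. *IEEE J. Sel. Areas Inf. Theory* 1, 2020.
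- F. Williams, M. Trager, D. Panozzo, C. Silva, D. Zorin and J. Bruna. Gradient dynamics of shallow univariate ReLU networks. *NeurIPS*, 2019.
- Y. Zhang, Z.-Q. J. Xu, T. Luo and Z. Ma. A type of generalization error induced by initialization in deep neural networks. *MSML*, 2020.
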